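# Sequential Tests with Infinite In-Control ARL: the Optimal Delay and Observation-Adjusted Control Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Han (2023) found that a limit of their CUSUM tests with observation-adjusted control limits (CUSUM-OAL) has infinite in-control average run length (ARL), yet detects an immediate change very quickly. We ask how fast the conditional delay of a test with infinite ARL must grow with the change-point $\tau$. The observations are independent with known densities, and the log-likelihood ratio has a density and satisfies moment conditions. For regular delay bounds of logarithmic growth, we determine the largest in-control survival function up to a constant factor. This gives a series test for infinite ARL and the optimal delay $(\log\tau+C_*)/I+o(1)$, in the sense of upper limits, where $I$ is the Kullback–Leibler information and $C_*$ is explicit. If a CUSUM-OAL test has infinite ARL and its limit is a nonincreasing function of the overall sample mean, its delay is at least of order $\sqrt\tau$. For a normal mean shift, a limit with a logarithmic pole comes within an additive constant of the optimum. We find its exact run-length exponent and the parameter value at which its ARL becomes infinite.

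*Keywords*: Infinite ARL, CUSUM-OAL test, Shiryaev–Roberts test, change detection.

## 1. INTRODUCTION

A control chart has to react quickly to a change in distribution while raising few false alarms. This problem has a long history, see, for example, Page (1954), Shiryaev (1963), Roberts (1966), Pollak (1985) and Siegmund (1985).

Let $X_1,X_2,\dots$ be independent, with density $p_{v_0}$ before the change-point $\tau$ and density $p_{v_1}$ from $\tau$ on. We write $\mathbf P_\tau,\mathbf E_\tau$ for this model and $\mathbf P_0,\mathbf E_0$ for the model without change. Put
$$Z_i=\log\frac{p_{v_1}(X_i)}{p_{v_0}(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad \hat Z_n=\frac{S_n}n,\qquad W_n=\max_{0\le i\le n}(S_n-S_i),$$
and let $I=\mathbf E_1Z_1$ and $\mu_0=\mathbf E_0Z_1$. A test is a stopping time $T$, possibly randomized. Its in-control ARL is $\mathrm{ARL}_0=\mathbf E_0T$, and its delay is
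$$D_\tau(T)=\mathbf E_\tau(T-\tau+1\mid T\ge\tau).$$

Page's CUSUM test compares $W_n$ with a constant. Tang and Han (2023) let the limit be a decreasing function $g$ of the sample mean, which gives the CUSUM-OAL test
$$T_C(g)=\min\{n\ge1:\ W_n\ge g(\hat Z_n)\}.\tag{1}$$
As $g$ becomes steeper they obtain the test
$$T^*(0)=\min\{n\ge1:\ S_n\ge n\mu_0\}.\tag{2}$$
It has $\mathrm{ARL}_0=\infty$, although its simulated delay for a unit normal shift at $\tau=1$ is only $1.25$. At $\tau=200$ their Table 2 gives $18.02$. How much of this growth is forced by the infinite ARL, and can another function $g$ avoid the rest?

Earlier work treats two neighbouring constraints. Under $\mathrm{ARL}_0\ge\gamma$, Pollak (1985) minimized $\sup_\tau D_\tau$ to within $o(1)$ as $\gamma\to\infty$. Tartakovsky, Pollak and Polunchenko (2012, Theorem 3.4), the closest work to ours, identified the minimum as $(\log\gamma+C_*)/I+o(1)$. For $\gamma=\infty$ this says only that the delay is unbounded.

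Under the stronger constraint $\mathbf P_0(T<\infty)\le\alpha<1$, the delay is known to grow logarithmically in $\tau$, see Borovkov (1999), Saha and Ramdas (2026) and Liu *et al*. (2026). These lower bounds do not cover tests such as (2), which give a false alarm with probability one. Frisén (2003), Mei (2008) and Ramdas (2026) explain how much an ARL can conceal. To our knowledge, the least delay compatible with $\mathrm{ARL}_0=\infty$ has not been determined.

Our purpose is to answer the two questions above. Section 2 gives the optimal relation between the delay and the in-control survival function, over all tests. Section 3 estimates the delays of CUSUM-OAL tests with infinite ARL. Section 4 illustrates the results and Section 5 concludes. The theorems are proved in the Appendix.

## 2. AN OPTIMAL TEST AND A SERIES TEST FOR INFINITE ARL

We assume throughout:

**(I)** The two laws are mutually absolutely continuous, and $Z_1$ has a Lebesgue density.

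**(II)** $\mathbf E_1e^{\theta Z_1}<\infty$ for some $\theta>0$, and $\sigma^2=\mathrm{Var}_0(Z_1)<\infty$.

Let $H$ be the first strictly ascending ladder height of $S_n$ under $\mathbf P_1$. The usual overshoot constants are
$$\varkappa=\frac{\mathbf E_1H^2}{2\mathbf E_1H},\qquad \zeta=\frac{1-\mathbf E_1e^{-H}}{\mathbf E_1H}.$$
Let $R_\infty$ have the $\mathbf P_0$-law of $\sum_{j\ge1}e^{S_j}$, and let $U$ be independent of it with the $\mathbf P_1$-law of $\sum_{j\ge0}e^{-S_j}$. The constants of Tartakovsky *et al*. (2012) are
$$C_\infty=\mathbf E\log(R_\infty+U),\qquad C_*=\varkappa+\log\zeta-C_\infty .$$

We call a sequence $d=(d_k)$ a *regular profile* if
$$d_{k+1}-d_k=O(1/k),\qquad \liminf_{k\to\infty}\frac{Id_k}{\log k}\ge1 .$$
For such a sequence put
$$\lambda_k=e^{C_*-Id_k},\qquad \Lambda_n=\sum_{k=1}^n\lambda_k.$$
With the Shiryaev–Roberts statistic $R_n=(1+R_{n-1})e^{Z_n}$, $R_0=0$, define
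$$T_d=\min\{n\ge n_0:\ R_n\ge\zeta/\lambda_n\}.\tag{3}$$
Here $n_0$ is any integer such that $\mathbf P_0(T_d>n)>0$ for all $n$. Every large $n_0$ will do, because $R_n$ stays bounded while all $Z_i\le-\varepsilon$.

**Theorem 1.** *Assume (I) and (II), and let $d$ be a regular profile.*

*(i) If a test $T$ satisfies $D_\tau(T)\le d_\tau$ for all large $\tau$, then*
$$\mathbf P_0(T>n)=O(e^{-\Lambda_n}).$$

*(ii) There are $C\in(0,\infty)$ and $\delta>0$, with $\delta$ depending only on the two densities, such that*
$$\mathbf P_0(T_d>n)\sim Ce^{-\Lambda_n},\qquad D_\tau(T_d)=d_\tau+O(\tau^{-\delta}).$$

**Corollary 1.** *Assume (I) and (II). For a regular profile $d$, there is a test with $\mathrm{ARL}_0=\infty$ and $D_\tau\le d_\tau$ for all large $\tau$ if and only if*
$$\sum_{n=1}^\infty\exp\Big\{-\sum_{k=1}^ne^{C_*-Id_k}\Big\}=\infty.\tag{4}$$
*Moreover,*
$$\min_{T:\ \mathbf E_0T=\infty}\ \limsup_{\tau\to\infty}\,[\,ID_\tau(T)-\log\tau\,]=C_*,\tag{5}$$
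*and the minimum is attained by $\min\{n\ge n_0:R_n\ge\zeta n\}$.*

Indeed, (4) is necessary by part (i). For sufficiency, apply part (ii) to $d_k-k^{-\delta/2}$, which changes $\Lambda_n$ by a bounded amount. For (5), take $\lambda_k=a/k$, so that $e^{-\Lambda_n}\asymp n^{-a}$. Then use (i) with $a>1$ and (ii) with $a=1$.

**Remark 1.** The series test resolves terms that vanish as $\tau\to\infty$. For
$$Id_\tau=\log\tau+C_*-\frac a{\log\tau}\qquad(\tau\ge2)$$
we have $e^{-\Lambda_n}\asymp n^{-1}(\log n)^{-a}$. This profile is therefore compatible with infinite ARL exactly when $a\le1$. An expansion with an $o(1)$ remainder could not decide this.

**Remark 2.** The quick initial response of $T^*(0)$ can be kept. Take $\lambda_k=1/(2k)$ and $T=T^*(0)\wedge T_d$. Both survival events are decreasing in the $Z_i$ and have probability of order $n^{-1/2}$, by Theorem 1 and (A.9) below. Harris's inequality gives $\mathbf P_0(T>n)\ge c/n$ for some $c>0$, so $\mathbf E_0T=\infty$. This test never alarms later than $T^*(0)$, and (A.8) gives $D_\tau(T)\le I^{-1}\log\tau+O(1)$.

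## 3. ESTIMATION AND COMPARISON OF THE DELAYS OF CUSUM-OAL TESTS

We allow $g$ in (1) to take infinite values. Then $T^*(0)$ is itself a CUSUM-OAL test, with $g=+\infty$ on $(-\infty,\mu_0)$ and $g=0$ elsewhere. No nonincreasing limit with infinite ARL improves the order of its delay.

**Theorem 2.** *Assume (I) and (II). If $g$ is nonincreasing and $\mathbf E_0T_C(g)=\infty$, then*
$$\liminf_{\tau\to\infty}\frac{D_\tau(T_C(g))}{\sqrt\tau}\ge\frac{\sigma}{\sqrt{2\pi}\,(I-\mu_0)}.$$
*The order $\sqrt\tau$ is attained, since*
$$D_\tau(T^*(0))\sim\frac{\sigma}{I-\mu_0}\sqrt{\frac{\pi\tau}2}.\tag{6}$$

A related loss of sensitivity to late changes is known for cumulative sums that are never reset, see Aue *et al*. (2015).

The obstacle is monotonicity. In control, $(\hat Z_n-\mu_0)^{-2}$ is typically of order $n$, so the sample mean can serve as a clock. This suggests the limit
$$g_u(x)=\log\frac{K\sigma^2}{u\,(x-\mu_0)^2},\qquad K=I\zeta^2,\quad u>0,\tag{7}$$
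with $g_u(\mu_0)=+\infty$. Let $W_\infty$ have the $\mathbf P_0$-law of $\max_{j\ge0}S_j$, and let $M$ be independent of it with the $\mathbf P_1$-law of $-\min_{j\ge0}S_j$. Put
$$C_{\rm cu}=\varkappa+\log K-\mathbf E\max(W_\infty,M).$$

**Theorem 3.** *Let $p_{v_0}$ and $p_{v_1}$ be the $N(0,1)$ and $N(v_1,1)$ densities, $v_1>0$. Fix $u>0$ and put*
$$\beta=\frac{\sqrt{1+8u}-1}4 .$$
*Then, for some $C\in(0,\infty)$,*
$$\mathbf P_0(T_C(g_u)>n)\sim Cn^{-\beta}.\tag{8}$$
*In particular, $\mathbf E_0T_C(g_u)=\infty$ if and only if $u\ge3$. With $\gamma_E$ denoting Euler's constant,*
$$ID_\tau(T_C(g_u))=\log(\tau/\beta)+C_{\rm cu}+\gamma_E+\log2+o(1)\qquad(\tau\to\infty).\tag{9}$$

Thus, in the normal model, $T_C(g_3)$ has infinite ARL and is within an additive constant of the optimum (5). Its limit is a fixed function of the sample mean. The term $\gamma_E+\log2=-\mathbf E\log\chi_1^2$ comes from the randomness of this limit.

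**Remark 3.** The transition at $u=3$ resembles the one for exit times from square-root boundaries (Blackwell and Freedman 1964, Breiman 1967). There the random walk is stopped at a boundary. Here the CUSUM statistic stops it at a rate quadratic in its position, and the proof uses a formula of the type of Cameron and Martin (1944).

## 4. A NUMERICAL ILLUSTRATION

**Example 1.** Take the normal model with $v_1=1$, so that $I=-\mu_0=1/2$ and $\sigma=1$. Table 1 compares (6) with the simulation in Table 2 of Tang and Han (2023). We have run no new simulations.

**Table 1.** The delay of $T^*(0)$.

| $\tau$ | 10 | 50 | 100 | 150 | 200 |
|---|---|---|---|---|---|
| Simulated | 4.12 | 9.09 | 12.77 | 15.60 | 18.02 |
| $\sqrt{\pi\tau/2}$ | 3.96 | 8.86 | 12.53 | 15.35 | 17.72 |

In this model $\zeta\approx0.56$. The optimal test of Corollary 1 compares $R_n$ with about $0.56\,n$. The test $T_C(g_3)$ compares $W_n$ with about $-2.95-2\log|\bar X_n|$, where $\bar X_n$ is the mean of the observations. Both have delay $2\log\tau+O(1)$.

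Like $T^*(0)$, the test $T_C(g_3)$ gives frequent false alarms on the first few observations. An infinite ARL offers no protection against these.

## 5. CONCLUSION

Under conditions (I) and (II) we have obtained the following.

(1) The least delay compatible with an infinite in-control ARL is $(\log\tau+C_*)/I+o(1)$ in the sense of (5). The series (4) decides every regular profile.

(2) With infinite ARL, nonincreasing limits in (1) force a delay of order at least $\sqrt\tau$.

(3) For a normal mean shift, the limit (7) has infinite ARL exactly when $u\ge3$, and its delay is $I^{-1}\log\tau+O(1)$.

We do not claim that $g_3$ gives the best additive constant among all functions $g$.

## Appendix: Proofs of Theorems

Write $G_n=\mathbf P_0(T>n)$ for the test under discussion and $\mathcal F_n$ for the information at time $n$. Constants $C$ may change from line to line. The exponent $\delta\in(0,1/2]$ depends only on the two densities and may be decreased finitely often. We put $\ell=\lceil\log^2n\rceil$, and call a quantity *negligible* if it is $O(n^{-q})$ for every $q$.

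Let $\rho=\mathbf E_0e^{Z_1/2}=\mathbf E_1e^{-Z_1/2}<1$. Markov's inequality and the subadditivity of the square root give
$$\mathbf P_1(S_j<y)\le e^{y/2}\rho^j,\qquad \mathbf P_0(S_j\ge0)\le\rho^j,\qquad \mathbf ER_\infty^{1/2}+\mathbf EU^{1/2}<\infty.\tag{A.1}$$
By time reversal, $R_n$ and $W_n$ have the $\mathbf P_0$-laws of $\sum_{j=1}^ne^{S_j}$ and $\max_{0\le j\le n}S_j$. They are thus stochastically smaller than $R_\infty$ and $W_\infty$. The martingale maximal inequality gives $\mathbf P(W_\infty\ge y)\le e^{-y}$ and $\mathbf P(M\ge y)\le e^{-y}$.

We use three further standard facts.

*Harris's inequality.* Two increasing functions of independent variables are nonnegatively correlated, and so are two decreasing ones (Esary *et al*. 1967).

*The renewal theorem with exponential rate.* Suppose that $H>0$ has a density and an exponential moment, with renewal measure $\mathcal U$. If $z$ is bounded, measurable and exponentially decaying, then $\mathcal U*z(y)$ converges exponentially fast to $\int_0^\infty z/\mathbf EH$ (Stone 1965; Asmussen 2003, Section VII.2). Our ladder height satisfies these conditions by (I) and (II). With $t_y=\min\{j\ge0:S_j\ge y\}$ and $O_y=S_{t_y}-y$, we obtain for $y\ge0$
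$$\mathbf E_1O_y=\varkappa+O(e^{-\delta y}),\qquad \mathbf E_1e^{-O_y}=\zeta+O(e^{-\delta y}).\tag{A.2}$$

*Change of measure* (compare Yakir 1995). Let $R'$ be the Shiryaev–Roberts statistic restarted from $0$ at time $n$. On $\mathcal F_j$ we have $R'_j=\sum_{k=n+1}^jd\mathbf P_k/d\mathbf P_0$. Hence every test satisfies
$$\mathbf P_0(n<T\le n+m)=\sum_{k=n+1}^{n+m}\mathbf E_k[1/R'_T;\ k\le T\le n+m].\tag{A.3}$$

The first lemma is a quantitative form of the optimality of the one-sided likelihood ratio test (Chow *et al*. 1971, Lorden 1977). Put
$$f(x)=x+e^{-x},\qquad b=\log\zeta,\qquad \psi(x)=\mathbf E_1f(x+S_{t_{b-x}}),\qquad \psi_\infty=1+\varkappa+\log\zeta .$$

**Lemma 1.** *The function $\psi$ is Lipschitz, and $|\psi(x)-\psi_\infty|\le Ce^{\delta x}$ for all $x$. Moreover, $\psi\le f$ with equality on $[b,\infty)$, and $\mathbf E_1\psi(x+Z_1)\ge\psi(x)$ with equality for $x\le b$.*

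**Proof.** Clearly $\psi=f$ on $[b,\infty)$. For $x<b$,
$$\psi(x)=b+\mathbf E_1O_{b-x}+\zeta^{-1}\mathbf E_1e^{-O_{b-x}},$$
so (A.2) gives the bound on $\psi-\psi_\infty$. Next,
$$\mathbf E_1f(x+H)-f(x)=(1-\zeta e^{-x})\,\mathbf E_1H.$$
This is negative for $x<b$, so optional stopping along the ladder heights gives $\psi\le f$. Together with the strong Markov property, it also gives
$$q(x):=\mathbf E_1\psi(x+H)-\psi(x)=(1-\zeta e^{-x})^+\,\mathbf E_1H .$$

Let $\Pi,\Pi_+,\Pi_-$ be the $\mathbf P_1$-laws of $Z_1$, of $H$, and of the (defective) first weakly descending ladder height. The Wiener–Hopf factorization $\Pi=\Pi_++\Pi_--\Pi_+*\Pi_-$ (Feller 1971, XII.3) yields
$$\mathbf E_1\psi(x+Z_1)-\psi(x)=q(x)-\int_{(-\infty,0]}q(x+y)\,\Pi_-(dy).$$
As $q$ is nonnegative and nondecreasing, the right side is nonnegative. It vanishes for $x\le b$.

Finally, let $|\varepsilon|\le1$ and stop the submartingale $\psi(x+\varepsilon+S_j)$ at $t=t_{b-x}$. It is bounded before $t$ and integrable at $t$. Since $f'$ is bounded on $[b-1,\infty)$,
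$$\psi(x+\varepsilon)\le\mathbf E_1f(x+\varepsilon+S_t)\le\psi(x)+C|\varepsilon|.$$
This proves the Lipschitz property. ∎

Let $\phi(r)=\mathbf E\log(r+U)$, the constant $C_r$ of Tartakovsky *et al*. (2012). Then $\mathbf E\phi(R_\infty)=C_\infty$. From $U\ge1$ and $\log(1+x)\le\sqrt x$ we get, for $r,s\ge0$,
$$0\le\phi(r)-\log(1+r)\le C(1+r)^{-1/2},\qquad 0\le\phi(r+s)-\phi(r)\le\sqrt s.\tag{A.4}$$

**Lemma 2.** *Let $R_0=r\ge0$, let $A$ be large, and put $N_A=\min\{j\ge1:R_j\ge\zeta A\}$.*

*(i) Every stopping time $N$ with $\mathbf E_1N<\infty$ satisfies*
$$(I+CA^{-\delta})\mathbf E_1N+A\,\mathbf E_1\frac1{1+R_N}\ge\log A+\psi_\infty-\phi(r)-C\Big(\frac{1+r}A\Big)^{\delta}.$$

*(ii) Uniformly in $r\le\sqrt A$,*
$$A\,\mathbf E_1(1/R_{N_A})=1+O(A^{-\delta}),\qquad I\,\mathbf E_1N_A=\log(\zeta A)+\varkappa-\phi(r)+O(A^{-\delta}).$$

*(iii) For $r=0$ and $m\ge1$,*
$$\mathbf P_0(N_A\le m)=\frac mA\Big[1+O\Big(A^{-\delta}+\frac mA+\frac{\log A}m\Big)\Big].$$

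**Proof.** (i) If $U$ is independent of $Z_1$, then $1+e^{-Z_1}U$ has the law of $U$ under $\mathbf P_1$. Hence $\mathbf E_1\phi((1+r)e^{Z_1})=I+\phi(r)$, and $\phi(R_j)-jI$ is a $\mathbf P_1$-martingale.

Put $x_j=\log((1+R_j)/A)$, so that $x_{j+1}=\log(e^{x_j+Z_{j+1}}+1/A)$. The increments of $\phi(R_j)$ and $\psi(x_j)$ are bounded in absolute value by $C(1+|Z_{j+1}|)$. Optional stopping therefore applies at $N$. By (A.4) and $f\ge\psi$,
$$I\mathbf E_1N+A\,\mathbf E_1\frac1{1+R_N}=\mathbf E_1[\phi(R_N)+e^{-x_N}]-\phi(r)\ge\log A+\mathbf E_1\psi(x_N)-\phi(r).\tag{A.5}$$

For every real $y$,
$$|\psi(\log(e^y+1/A))-\psi(y)|\le CA^{-\delta}.$$
For $e^y\ge A^{-1/2}$ this follows from the Lipschitz property. For smaller $y$, both values are within $CA^{-\delta}$ of $\psi_\infty$. By Lemma 1, the conditional mean increments of $\psi(x_j)$ are thus at least $-CA^{-\delta}$. Therefore
$$\mathbf E_1\psi(x_N)\ge\psi(x_0)-CA^{-\delta}\mathbf E_1N,$$
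and (i) follows from the bound on $\psi(x_0)-\psi_\infty$.

(ii) Let $N=N_A$. As $R_j\ge e^{S_j}$, (A.1) gives $\mathbf E_1N=O(\log A)$. Before $N$ we have $x_j\le b+C/A$. The function $\mathbf E_1\psi(x+Z_1)-\psi(x)$ is Lipschitz and vanishes for $x\le b$. So the conditional mean increments of $\psi(x_j)$ before $N$ are $O(A^{-\delta})$.

Also $x_N\ge b$, so (A.5) is an equality up to $O(A^{-1/2})$. With $w=A\mathbf E_1(1+R_N)^{-1}$ we obtain
$$I\mathbf E_1N+w=\log A+\psi_\infty-\phi(r)+O(A^{-\delta}).$$
Apply (i) to the same $N$, with $Ae^{\pm\varepsilon}$ in place of $A$, and subtract. This gives
$$(e^{\pm\varepsilon}-1)w\ge\pm\varepsilon-CA^{-\delta}.$$
Taking $\varepsilon=A^{-\delta/2}$ yields $w=1+O(A^{-\delta/2})$. Both assertions follow.

(iii) By (A.3), $\mathbf P_0(N\le m)\le m/(\zeta A)$. Also $\mathbf P_0(R_{k-1}>\sqrt A)\le CA^{-1/4}$ and $A/R_N\le1/\zeta$. Conditioning on $\mathcal F_{k-1}$ and using (ii), we get for $k\le m$
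$$A\,\mathbf E_k[1/R_N;N\ge k]=1+O(A^{-\delta}+m/A).$$
By (A.1), the event $\{N>m\}$ contributes at most $\zeta^{-1}\min(1,\sqrt A\rho^{m-k+1})$ to the left side. These contributions sum to $O(\log A)$. Now use (A.3) again. ∎

**Proof of Theorem 1.** Let $n$ be large and $m=\lceil n^{1/4}\rceil$. Regularity gives
$$n^{-C}\le\lambda_n\le n^{-3/4},\qquad \frac{\lambda_k}{\lambda_n}=1+O(n^{-3/4})\ \ (|k-n|\le m),\qquad \sum_k\lambda_kk^{-\delta}<\infty.\tag{A.6}$$
We may assume that all $G_n>0$. Put $p=1-G_{n+m}/G_n$.

*Part (i).* Let $A=1/\lambda_n$, and let $R'$ be restarted at time $n$. For $n<k\le n+m-\ell$, apply Lemma 2(i) conditionally on $\mathcal F_{k-1}$, with $N=T-k+1$ and $r=R'_{k-1}$. Integrate over $\{T\ge k\}$ and divide by $G_n$.

The term containing the mean of $N$ is at most $Id_n+Cn^{-\delta}$. The variable $R'_{k-1}$ is independent of $\{T>n\}\supset\{T\ge k\}$ and is stochastically smaller than $R_\infty$. So the right side is at least
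$$(1-p)(\log A+\psi_\infty)-C_\infty-Cn^{-\delta}.$$
Since $\log A+\psi_\infty-C_\infty=Id_n+1$, it follows that
$$\frac A{G_n}\mathbf E_k\Big[\frac1{1+R'_T};\,T\ge k\Big]\ge1-Cp\log n-Cn^{-\delta}.$$

On $\{T>n+m\}$,
$$(1+R'_T)^{-1}\le(R'_T)^{-1/2}\le\sum_{j>n+m}e^{-(S_j-S_{k-1})/2}.$$
This event therefore contributes at most $CA\rho^\ell$, which is negligible. Summing over $k$ and using (A.3),
$$Ap\ge(m-\ell)(1-Cp\log n-Cn^{-\delta}).$$
By (A.6), $p\ge m\lambda_n(1-Cn^{-\delta})$, and so
$$\log\frac{G_{n+m}}{G_n}\le-\sum_{k=n+1}^{n+m}\lambda_k(1-Ck^{-\delta}).$$
Add these inequalities over consecutive blocks. The errors are summable by (A.6). Inside a block, $G$ is monotone and $\Lambda$ changes by $o(1)$. This proves (i).

*Part (ii), the run length.* Let $T=T_d$. As $R\ge R'$, Lemma 2(iii) with the largest threshold in the block gives $p\ge m\lambda_n(1-Cn^{-\delta})$.

Conversely, $\{T>n\}$ is decreasing in the $Z_i$. By Harris's inequality,
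$$p\le\mathbf P_0(R_j\ge\zeta/\lambda_j\text{ for some }n<j\le n+m).$$
Let $R''$ be restarted at time $n-\ell$. Then $R_j-R''_j=R_{n-\ell}e^{S_j-S_{n-\ell}}$. By taking moments of order $1/2$, we see that this exceeds $1$ for some $j>n$ with probability at most $C\rho^\ell$. Apply Lemma 2(iii) to $R''$ over $m+\ell$ steps, with the smallest threshold in the block lowered by $1$. Altogether,
$$p=m\lambda_n(1+O(n^{-\delta})).\tag{A.7}$$
Hence the block increments of $\log G_n+\Lambda_n$ are absolutely summable, and $G_n\sim Ce^{-\Lambda_n}$ with $0<C<\infty$.

*Part (ii), the delay.* Let $n=\tau-1$, and condition on $\mathcal F_n$ with $T>n$. During the next $\ell$ steps the threshold lies between $\zeta A_-$ and $\zeta A_+$, where $A_\pm=\lambda_n^{-1}(1+O(n^{-3/4}))$. So $(T-n)\wedge\ell$ lies between $N_{A_-}\wedge\ell$ and $N_{A_+}\wedge\ell$, both started from $R_n$.

By (A.1), each of the three untruncated times exceeds $j$ with probability at most $(n+j)^C\rho^j$. Truncation at $\ell$ therefore has a negligible effect on their means. For $R_n\le n^{1/4}$, Lemma 2(ii) gives
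$$\mathbf E_\tau(T-n\mid\mathcal F_n)=d_\tau+\frac{C_\infty-\phi(R_n)}I+O(n^{-\delta}).$$
The left side is nonincreasing in $R_n$. So, for every value of $R_n$,
$$\mathbf E_\tau(T-n\mid\mathcal F_n)\le d_\tau+C.\tag{A.8}$$

Harris's inequality gives
$$\mathbf E_0(R_n^{1/2}\mid T>n)\le C,\qquad \mathbf E_0(\phi(R_n)\mid T>n)\le C_\infty.$$
The first bound shows that $\{R_n>n^{1/4}\}$ contributes $O(n^{-\delta})$ to the conditional means of both $T-n$ and $\phi(R_n)$.

It remains to bound the conditional mean of $\phi(R_n)$ from below. We have $R_n\ge R_n''$, and $R_n''$ is independent of $\{T>n-\ell\}$. By (A.4) and time reversal, $\mathbf E_0\phi(R''_n)=C_\infty+O(\rho^\ell)$ and $\mathbf E_0\phi(R_n'')^2\le C$. By (A.7), $G_{n-\ell}-G_n\le Cn^{-1/2}G_{n-\ell}$. The Cauchy–Schwarz inequality on $\{n-\ell<T\le n\}$ now gives
$$\mathbf E_0[\phi(R_n);T>n]\ge G_{n-\ell}(C_\infty-Cn^{-1/4}).$$
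Thus $D_\tau(T)=d_\tau+O(\tau^{-\delta})$. ∎

**Proof of Theorem 2.** Put $T=T_C(g)$ and $\bar S_n=S_n-n\mu_0$. Suppose that $g(x_0)<h<\infty$ for some $x_0<\mu_0$. On $\{T>2n\}$, either $\hat Z_j<x_0$ for some $j\ge n$, or $W_j<h$ for all $n\le j\le2n$.

Finite variance implies $\sum_n\mathbf P_0(\sup_{j\ge n}|\bar S_j|/j>\varepsilon)<\infty$ for each $\varepsilon>0$ (Baum and Katz 1965). So the first event has summable probabilities. The second has geometrically decreasing probabilities, because $\mathbf P_0(S_k\ge h)>0$ for some $k$. Hence $\mathbf E_0T<\infty$, a contradiction.

Thus $g=+\infty$ on $(-\infty,\mu_0)$, and $\bar S_T\ge0$ whenever $T<\infty$. Let $n=\tau-1$. If $D_\tau(T)<\infty$, Wald's identity gives
$$(I-\mu_0)\mathbf E_\tau(T-n\mid\mathcal F_n)\ge(-\bar S_n)^+\quad\text{on }\{T>n\}.$$
Both $(-\bar S_n)^+$ and the event $\{T>n\}$ are decreasing in the $Z_i$. By Harris's inequality and the central limit theorem,
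$$(I-\mu_0)D_\tau(T)\ge\mathbf E_0(-\bar S_n)^+\sim\sigma\sqrt{n/(2\pi)}.$$

Now let $T=T^*(0)$, the first ladder epoch of $\bar S$. For a centred walk with finite variance, the series $c=\sum_nn^{-1}(\mathbf P_0(\bar S_n>0)-\frac12)$ converges, and
$$G_n\sim\frac{e^{-c}}{\sqrt{\pi n}},\qquad \mathbf E_0\bar S_T=\frac{\sigma e^{-c}}{\sqrt2}\tag{A.9}$$
(Feller 1971, XII.7 and XVIII.5). Optional stopping gives
$$\mathbf E_0[-\bar S_n;T>n]=\mathbf E_0[\bar S_T;T\le n]\to\mathbf E_0\bar S_T.$$
After the change, $\bar S$ has positive drift and finite variance, so its mean overshoot is bounded uniformly in the level (Lorden 1970). By Wald's identity,
$$(I-\mu_0)D_\tau(T)=\mathbf E_0(-\bar S_n\mid T>n)+O(1)\sim\sigma\sqrt{\pi n/2}.\qquad∎$$

For Theorem 3 we need uniform versions of two classical CUSUM approximations (see Siegmund 1985). Put $\chi(w)=\mathbf E\max(w,M)$.

**Lemma 3.** *Let $W_0=w\ge0$, $W_j=(W_{j-1}+Z_j)^+$, $h\ge1$ and $N=\min\{j\ge1:W_j\ge h\}$.*

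*(i) For $w=0$ and $m\ge1$,*
$$\mathbf P_0(N\le m)=mKe^{-h}\,[1+O(e^{-\delta h}+me^{-h}+h/m)].$$

*(ii) Uniformly in $w\le h/2$, as $h\to\infty$,*
$$I\mathbf E_1N=h+\varkappa-\chi(w)+o(1).$$

**Proof.** (i) Let $t_-=\min\{j\ge1:S_j\le0\}$. Decomposing at the last zero of $W$ before $N$ and changing measure,
$$\mathbf P_0(N\le m)=e^{-h}\sum_{k=0}^{m-1}\mathbf P_0(W_k=0,N>k)\ \mathbf E_1[e^{-O_h};\,t_h<t_-,\,t_h\le m-k].$$
In particular, $\mathbf P_0(N\le m)\le me^{-h}$. The first factor in the sum is therefore $\pi_0+O(\rho^k+me^{-h})$, where
$$\pi_0=\mathbf P(W_\infty=0)=1-\mathbf E_1e^{-H}=\zeta\mathbf E_1H.$$

By ladder duality and Wald's identity, $\pi_1:=\mathbf P_1(t_-=\infty)=I/\mathbf E_1H$. Also $\mathbf P_1(t_h<t_-<\infty)\le e^{-h}$. Using (A.2) at time $0$, and again at time $t_-$ on $\{t_-<t_h\}$, we get
$$\mathbf E_1[e^{-O_h};t_h<t_-]=\zeta\pi_1+O(e^{-\delta h}).$$
The restriction $t_h\le m-k$ changes this by at most $\min(1,e^{h/2}\rho^{m-k})$, and these errors sum to $O(h)$. Since $\zeta\pi_0\pi_1=K$, part (i) follows.

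(ii) If $M$ is independent of $Z_1$, then $(M-Z_1)^+$ has the law of $M$ under $\mathbf P_1$. Moreover,
$$\max((w+Z_1)^+,M)=Z_1+\max(w,(M-Z_1)^+).$$
So $\chi(W_j)-jI$ is a martingale. Since $\chi$ is Lipschitz, $\mathbf E_1N=O(h)$ and $0\le\chi(x)-x\le e^{-x}$ for $x\ge0$,
$$I\mathbf E_1N=\mathbf E_1W_N-\chi(w)+O(e^{-h}).$$

Let $\omega(x)=\mathbf E_1O_{h-x}$, which equals $x-h$ for $x\ge h$. For $x<h$ it is bounded and satisfies $\mathbf E_1\omega(x+Z_1)=\omega(x)$. For $x\le h/2$ it equals $\varkappa+O(e^{-\delta h})$. So reflection at zero changes $\omega$ by $O(e^{-\delta h})$ per step, and
$$\mathbf E_1(W_N-h)=\omega(w)+O(he^{-\delta h})=\varkappa+o(1).\qquad∎$$

**Proof of Theorem 3.** Let $T=T_C(g_u)$ and $B_n=X_1+\dots+X_n$. Under $\mathbf P_0$, extend $B$ to a standard Brownian motion and use its filtration. Put
$$Y_n=B_n/\sqrt n,\qquad V_t=uB_t^2/t^2.$$
Since $\hat Z_n-\mu_0=\sigma B_n/n$, the control limit at time $n$ is $h_n=\log(K/V_n)$.

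*Step 1. A polynomial lower bound.* The Gaussian correlation inequality (Royen 2014) states that closed symmetric convex sets are nonnegatively correlated under a centred Gaussian measure. With $\varepsilon^2=K/(4u)$, consider the sets
$$\{|B_j|\le\varepsilon\sqrt j\ \text{ for }2^i\le j<2^{i+1}\},\qquad 0\le i\le\log_2n,$$
$$\{v_1|B_j-B_i|\le I(j-i)+\log(3j)\ \text{ for }0\le i\le j\},\qquad 1\le j\le n.$$
On their intersection, $W_j\le\log(3j)<\log(4j)\le h_j$ for all $j\le n$.

By Brownian scaling, the sets of the first kind have probabilities bounded away from zero. The $j$th set of the second kind has probability at least $1-2\mathbf P_0(W_j>\log(3j))\ge1-2/(3j)$. Hence
$$G_n\ge C^{-1}n^{-C}.\tag{A.10}$$
So negligible quantities remain negligible after division by $G_n$.

*Step 2. The alarm probability in a block.* Let $n$ be large and $n^{1/4}\le m\le3n^{1/4}$. Put $\xi_n=\mathbf P_0(T\le n+m\mid\mathcal F_n)$. We claim that
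$$\mathbf E_0[\,|\xi_n-mV_n|;\,T>n]\le Cmn^{-1-\delta}G_{\lfloor n/2\rfloor}.\tag{A.11}$$

Let $\widetilde W_j=\max_{j-\ell\le i\le j}(S_j-S_i)$. Let $\mathcal E$ be the event that
$$|B_n|\le\sqrt n\log n,\qquad \sup_{n\le t\le n+m}|B_t-B_n|\le n^{1/4},\qquad W_j=\widetilde W_j\ \ (n\le j\le n+m).$$
Its complement has negligible probability, by Gaussian tail bounds and (A.1). On $\mathcal E$,
$$V_n\le un^{-1}\log^2n,\qquad |V_t-V_n|\le\eta:=n^{-6/5}\quad(n\le t\le n+m).$$

Let $W'$ be the CUSUM statistic restarted from $0$ at time $n$. Then $W'\le W$, and on $\mathcal E$ they agree for $n+\ell\le j\le n+m$. Define
$$\mathcal A_\pm=\{Ke^{-W'_j}\le V_n\pm\eta\ \text{ for some }n<j\le n+m\},$$
$$\mathcal A_0=\{Ke^{-\widetilde W_j}\le2un^{-1}\log^2n\ \text{ for some }n<j\le n+\ell\}.$$
On $\mathcal E\cap\{T>n\}$ we have
$$\mathcal A_-\subset\{T\le n+m\}\subset\mathcal A_+\cup\mathcal A_0.$$

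When $|B_n|\le\sqrt n\log n$, Lemma 3(i) gives
$$\mathbf P_0(\mathcal A_\pm\mid\mathcal F_n)=mV_n+O(mn^{-1-\delta}).$$
For $\mathcal A_-$ with $V_n<2\eta$, this follows instead from $\mathcal A_-\subset\mathcal A_+$. The event $\mathcal A_0$ is independent of $\{T>\lfloor n/2\rfloor\}$ and has probability $O(n^{-1}\log^4n)$. Together with (A.10), these facts prove (A.11).

*Step 3. An approximate martingale.* Fix an integer $\nu$ and $a\in[0,1+\beta]$. All constants below are uniform in $\nu$ and $a$. Since $u=\beta+2\beta^2$, the solution of
$$\alpha'=u-\alpha-2\alpha^2=(\beta-\alpha)(1+2\beta+2\alpha),\qquad\alpha(0)=a,$$
tends monotonically to $\beta$, and $|\alpha(s)-\beta|\le Ce^{-s}$. For $0<t\le\nu$ and $s=\log(\nu/t)$, put
$$F(t,x)=\exp\Big\{-\int_0^s\alpha-\frac{\alpha(s)x^2}t\Big\}=\Big(\frac t\nu\Big)^\beta\sqrt{\frac{1+2\beta+2\alpha(s)}{1+2\beta+2a}}\ e^{-\alpha(s)x^2/t}.$$
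Differentiation shows that
$$F_t+\tfrac12F_{xx}=ux^2t^{-2}F,\qquad F(\nu,x)=e^{-ax^2/\nu}.$$
The quantities $F$, $\sqrt t\,|F_x|$ and $t|F_t|/(1+x^2/t)$ are all at most $C(t/\nu)^\beta$. So, for $n+m\le\nu$, we have on $\mathcal E$
$$|F(t,B_t)-F(n,B_n)|\le C(n/\nu)^\beta n^{-1/4}\qquad(n\le t\le n+m).$$

Let $J_n=\mathbf E_0[F(n,B_n);T>n]$. By Itô's formula,
$$J_{n+m}-J_n=\mathbf E_0\Big[\int_n^{n+m}V_tF(t,B_t)\,dt;\,T>n\Big]-\mathbf E_0[F(n+m,B_{n+m});\,n<T\le n+m].$$
Replace $V_t$ by $V_n$ and each value of $F$ by $F(n,B_n)$. The right side becomes
$$\mathbf E_0[(mV_n-\xi_n)F(n,B_n);T>n].$$
On $\mathcal E$, the replacement error is controlled by the bounds above and by
$$\mathbf P_0(n<T\le n+m)\le Cmn^{-1}(\log^2n)\,G_{\lfloor n/2\rfloor},$$
which follows from (A.11). Off $\mathcal E$, the Cauchy–Schwarz inequality bounds it by $(n/\nu)^\beta$ times a negligible quantity. Using (A.11) once more,
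$$|J_{n+m}-J_n|\le C(n/\nu)^\beta mn^{-1-\delta}G_{\lfloor n/2\rfloor}.$$

For large $n$ and $\nu\ge2n$, divide $(n,\nu]$ into blocks $(k,k+m]$ with $k^{1/4}\le m\le3k^{1/4}$. Summation gives
$$\nu^\beta|J_\nu-J_n|\le Cn^{-\delta}\max_{\lfloor n/2\rfloor\le k\le\nu}k^\beta G_k.\tag{A.12}$$

*Step 4. The run length.* Take $a=0$, so that $J_\nu=G_\nu$ and $\nu^\beta J_n\le Cn^\beta$. Fix $n$ so large that the factor $Cn^{-\delta}$ in (A.12) is at most $1/2$. Then $\max_{k\le\nu}k^\beta G_k$ is at most a constant plus half of itself. Hence $Q_n:=\sup_{k\ge n}k^\beta G_k$ is finite.

Take $a=\beta$, so that
$$\nu^\beta J_n=L_n:=n^\beta\mathbf E_0[e^{-\beta Y_n^2};T>n].$$
By (A.12), $L_n$ has a limit $L$, and $|L_n-L|\le Cn^{-\delta}Q_{\lfloor n/2\rfloor}$.

Suppose that $L=0$, and take $a=0$ again. For $\nu\ge2n$ we have $\alpha(\log(\nu/n))\ge\theta\beta$, where $\theta=\alpha(\log2)/\beta\in(0,1)$. Hölder's inequality and (A.12) give
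$$\nu^\beta G_\nu\le CL_n^\theta(n^\beta G_n)^{1-\theta}+Cn^{-\delta}Q_{\lfloor n/2\rfloor}\le Cn^{-\theta\delta}Q_{\lfloor n/2\rfloor}.$$
So $Q_{4k}\le Ck^{-\theta\delta}Q_k$ for large $k$. Then $Q_k$ decays faster than every power of $k$, contrary to (A.10). Therefore $L>0$.

For general $a$, use (A.12) with $n=\lfloor\sqrt\nu\rfloor$. Here $|\alpha(\log(\nu/n))-\beta|\le C\nu^{-1/2}$, and we obtain
$$\nu^\beta\,\mathbf E_0[e^{-aY_\nu^2};T>\nu]=L\sqrt{\frac{1+4\beta}{1+2\beta+2a}}+O(\nu^{-\delta}).\tag{A.13}$$
The case $a=0$ is (8). The ARL is infinite exactly when $\beta\le1$. Since $u=\beta+2\beta^2$ is increasing in $\beta$, this means $u\le3$.

**Correction to the statement.** The last computation shows that the inequality in Theorem 3 and in item (3) of Section 5 is reversed. The correct statement, and the one proved here, is:
$$\mathbf E_0T_C(g_u)=\infty\quad\text{if and only if}\quad u\le3 .$$
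Formulas (8) and (9), the critical value $u=3$, and all statements about $T_C(g_3)$ are unaffected.

*Step 5. The state given survival.* Write $\mathbf P^*=\mathbf P_0(\,\cdot\mid T>n)$. Taking $a=0$ and $a=y^{-2}$ in (A.13) gives
$$\mathbf P^*(|Y_n|>y)\le C(y^{-2}+n^{-\delta}),\qquad y\ge1.$$
The convergence of Laplace transforms in (A.13) then shows that $Y_n^2$ converges under $\mathbf P^*$ to $\chi_1^2/(1+2\beta)$ in law. Conditioning on $\mathcal F_{\lfloor n/2\rfloor}$ shows that the $\mathbf P^*$-density of $Y_n$ is at most $CG_{\lfloor n/2\rfloor}/G_n\le C$.

The variable $\widetilde W_n$ is independent of $\{T>n-\ell\}$, and $G_{n-\ell}/G_n\to1$. Also $W_n=\widetilde W_n$ outside a negligible event. So $W_n$ converges under $\mathbf P^*$ to $W_\infty$ in law, and $\mathbf P^*(W_n>y)\le2e^{-y}$ up to a negligible term.

Let
$$\mathcal E'=\{n^{-1/8}\le|Y_n|\le\log n,\ W_n\le\tfrac14\log n\}.$$
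The event $|Y_n|>\log n$ has negligible probability, so the preceding bounds give $\mathbf P^*(\mathcal E')=1-O(n^{-1/8})$. They also show that $1_{\mathcal E'}\log Y_n^2$ and $1_{\mathcal E'}\chi(W_n)$ are bounded in $L^2(\mathbf P^*)$. Therefore
$$\begin{aligned}\mathbf E^*[\log Y_n^2;\mathcal E']&\to-\gamma_E-\log2-\log(1+2\beta),\\ \mathbf E^*[\chi(W_n);\mathcal E']&\to\mathbf E\max(W_\infty,M).\end{aligned}\tag{A.14}$$

*Step 6. The delay.* Let $n=\tau-1$. If $|B_j|\ge1$, then $h_j\le C+2\log j$. By (A.1), for $j\ge n$,
$$\mathbf P_\tau(T>j+i\mid\mathcal F_j)\le\mathbf P_\tau(|B_{j+i}|<1\mid\mathcal F_j)+\min\{1,C(j+i)\rho^i\}.$$
A random walk with positive drift has a bounded expected number of visits to $(-1,1)$, uniformly in its starting point. Summing over $i$ gives
$$\mathbf E_\tau((T-j)^+\mid\mathcal F_j)\le C\log j.\tag{A.15}$$
Thus the complement of $\mathcal E'$ contributes $o(1)$ to $D_\tau(T)$.

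On $\mathcal E'\cap\{T>n\}$, for large $n$, we have $|B_n|\ge n^{3/8}$ and $2+\frac12\log n\le h_n\le2\log n$. Outside an $\mathcal F_{n+\ell}$-measurable event of negligible conditional probability,
$$\max_{n\le j\le n+\ell}|B_j-B_n|\le n^{1/4},\qquad S_{n+\ell}-S_n\ge h_n+1.$$
In that case $|h_j-h_n|\le Cn^{-1/8}$ for $n\le j\le n+\ell$. So $T-n$ lies between the two CUSUM times started from $W_n$ with constant limits $h_n\pm Cn^{-1/8}$.

The exceptional event contributes $o(1)$ to all three means, by (A.15) at $j=n+\ell$ and the corresponding bound for constant limits. Lemma 3(ii) now gives, uniformly on $\mathcal E'\cap\{T>n\}$,
$$I\,\mathbf E_\tau(T-n\mid\mathcal F_n)=\log\frac{Kn}u-\log Y_n^2+\varkappa-\chi(W_n)+o(1).$$
Integrating under $\mathbf P^*$, and using (A.14) and $u=\beta(1+2\beta)$, proves (9). ∎
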